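# Signed Barcodes of White Noise: Sharp Thresholds in the Number of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert decomposition signed measure summarizes multiparameter persistent homology by a signed point measure, which is then compared and vectorized using optimal transport. We ask whether two large, independent samples of the same random data have close signed measures, relative to their size. We answer this for planar white noise images with $N$ pixels and $n$ channels, and the answer depends on $n$. The expected Kantorovich–Rubinstein distance per pixel tends to zero for $n\le4$ and to infinity for $n\ge5$. The expected sliced Wasserstein distance per pixel tends to zero for $n\le7$ and to infinity for $n\ge8$. The expected number of bars is $O(N)$ exactly when $n\le3$. For every $n\ge3$ we determine all three quantities up to constant factors. The thresholds come from the four-arm exponent of critical percolation. Gaussian convolution and the Euler decomposition signed measure have no such threshold.

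## 1 Introduction

### 1.1 Context

A simplicial complex filtered by $n$ functions has a Betti number in each degree at each point of $\mathbb R^n$. Differencing this Hilbert function once in every coordinate gives a signed point measure, whose unit masses are the bars of a signed barcode [14]. Loiseaux, Scoccola, Carrière, Botnan and Oudot [11] made this measure the basis of a learning pipeline. They compare measures in the Kantorovich–Rubinstein norm, and vectorize them by convolution or by a sliced Wasserstein kernel. The construction is available for any $n$.

The guarantees in [11] concern perturbations of a given filtration. Two members of one class, such as two patches of the same texture, need not be small perturbations of each other. What they share is a distribution. One would like their descriptors to agree to leading order as the patches grow.

For data with $N$ sites, the leading order is $N$. This is the order of the Betti numbers, and of the $\ell^1$-distance between the filtrations. We therefore call a distance between descriptors *consistent* if its expected value on two independent samples is $o(N)$. Betti numbers satisfy laws of large numbers, which suggests that consistency should always hold.

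### 1.2 Contributions

We test this on images with independent, uniformly distributed pixel values. The table gives the orders of magnitude of the expectations, in homological degree $0$ or $1$.

| | $n=3$ | $n=4$ | $n\ge5$ | consistent for |
|---|---|---|---|---|
| Number of bars | $N$ | $N^{9/8}$ | $N^{3(n-1)/8}$ | |
| Kantorovich–Rubinstein | $N^{2/3}$ | $N^{3/4}\log N$ | $N^{3(n-2)/8}$ | $n\le4$ |
| Sliced Wasserstein | $N^{1/2}$ | $N^{1/2}$ | $N^{3(n-2)/16}$ | $n\le7$ |
| Gaussian convolution | $O(N^{1/2})$ | $O(N^{1/2})$ | $O(N^{1/2})$ | all $n$ |

The first three rows are Theorems 1, 2 and 3, each with matching upper and lower bounds. The last row is elementary (Proposition 1).

**Where the thresholds come from.** The sublevel set at $x\in[0,1]^n$ is a percolation configuration of density $x_1\cdots x_n$. It is critical on a hypersurface $\Sigma$. Near $\Sigma$, about $N^{3/8}$ pixels are pivotal for connections between large components, and $n$ such pixels can create a bar together. As a result, a cube of side $N^{-3/8}$ on $\Sigma$ holds about one bar.

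There are $N^{3(n-1)/8}$ such cubes, and each bar must be transported over a distance $N^{-3/8}$. A transversal hyperplane meets $N^{3(n-2)/8}$ of the cubes, and their contributions add up like random signs. This accounts for the column $n\ge5$.

### 1.3 Related work

Laws of large numbers for one-parameter persistence diagrams are proved in [8], and in optimal transport distances in [4, 7]. The closest multiparameter work is by Botnan and Hirsch [2]. For bifiltrations of point processes, they prove a uniform law of large numbers for the rank invariant, and a functional central limit theorem in the subcritical percolation regime. They suggest extending such results to signed barcodes, and [11] also lists statistical properties as future work. We know of no earlier sharp rates for signed barcodes of random filtrations, or of any earlier threshold for consistency in the number of parameters. Other links between percolation and persistence appear in [1].

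We rely on near-critical percolation theory [10, 12] and on the arm exponents [15], in the sharp form due to Du, Gao, Li and Zhuang [5]. Bounding differences of the number of clusters by arm events goes back to Kesten [9]. Our nested annuli follow a standard scheme, used for example in [6]. The dyadic bound on transport costs and the integral $\int\rho^{1-1/n}$ in Theorem 2 are familiar from empirical measures [3].

## 2 Background

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $n$, and $a\asymp b$ if also $b\lesssim a$. Positive constants $c,C$ may change from line to line. Lower bounds are asserted for all sufficiently large $N$.

**Images.** The triangular lattice is $\mathbb Z^2$ with edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. Let $\Lambda=\{1,\dots,L\}^2$ and $N=L^2$. The clique complex on $\Lambda$ is the usual triangulation of the pixel grid. An *image* is a map $f:\Lambda\to[0,1]^n$, extended to simplices by coordinatewise maxima. Its sublevel set at $x$ is the subcomplex spanned by
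$$\omega_x=\omega_x(f)=\{v\in\Lambda:f(v)\le x\}.$$
The image is *white noise* if its $nN$ values $f_j(v)$ are independent and uniform.

**Signed measures.** Fix a field and a degree $i\in\{0,1\}$. For $\omega\subseteq\Lambda$, let $b(\omega)$ be the $i$th Betti number of the subcomplex spanned by $\omega$. The *Hilbert decomposition signed measure* $\mu_f$ [11] is the signed point measure with
$$\mu_f(\{y:y\le x\})=b(\omega_x)\qquad\text{for all }x\in\mathbb R^n.$$
Its number of bars is its total variation $|\mu_f|(\mathbb R^n)$. Its total mass $b(\Lambda)$ does not depend on $f$. Replacing $b$ by the Euler characteristic $\chi$ gives the *Euler decomposition signed measure*
$$\mu_{\chi(f)}=\sum_\tau(-1)^{\dim\tau}\delta_{f(\tau)}.$$

For $\nu=\mu-\mu'$ of mass zero, we use the standard formulas
$$\|\nu\|^{\mathsf{KR}}=\sup_{\operatorname{Lip}(\varphi)\le1}\int\varphi\,d\nu,\qquad SW(\mu,\mu')=\int_{S^{n-1}}\int_{\mathbb R}|\nu(E_{\theta,t})|\,dt\,d\theta .$$
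Here $\mathbb R^n$ has the Euclidean norm, $E_{\theta,t}=\{x:\theta\cdot x\le t\}$, and $d\theta$ is the uniform probability measure. Slicing along independent random directions, as in [11], gives the same expectations.

**Percolation.** Under $\mathbb P_p$, vertices are independently open with probability $p$ and closed otherwise. We call the two states colors. Distances in $\mathbb Z^2$ are in the sup norm, and
$$U(v;r,R)=\{u\in\mathbb Z^2:r\le|u-v|\le R\}$$
is an *annulus*. A *crossing* of it is a monochromatic path in it that joins its two boundaries.

Let $\xi(p)\ge1$ be the characteristic length [12, §3.1], with $\xi(1/2)=\infty$. It satisfies $\xi(p)\asymp|p-1/2|^{-4/3}$ [5, §1.1]. Besides the Harris, BK and Efron–Stein inequalities, we use four known facts.

- **(P1)** Fix $k$. If $p\in[1/4,3/4]$ and $1\le r\le\xi(p)$, a rectangle with sides between $r$ and $kr$ is crossed in a given direction and color with probability at least $c_k>0$ [12, §3.2].
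- **(P2)** The annulus $U(v;R/2,R)$ has a crossing in a given color of density at most $1/2$ with probability $\lesssim e^{-cR/\xi(p)}$ [12, §7.4].
- **(P3)** Let $j\in\{4,6\}$ and $1\le r\le R\le\xi(p)$. The annulus $U(v;r,R)$ has $j$ disjoint crossings, not all of one color, with probability $\lesssim(r/R)^{(j^2-1)/12}$. This is [5, (1.6)] together with quasi-multiplicativity and near-critical stability [12, §§4.5, 6.1].
- **(P4)** Let $p\in[1/4,3/4]$ and let $r\le\xi(p)$ be a positive integer. Say that $v$ has a *cross* if neighbors of $v$ are joined, avoiding $v$, to both short sides of $v+[-r,r]\times[-5r,5r]$ by open paths in that rectangle, and to both short sides of $v+[-5r,5r]\times[-r,r]$ by closed paths in that rectangle. This has probability $\gtrsim r^{-5/4}$. It is the four-arm lower bound from the same sources, together with separation and extension of arms [10], [12, §§4.3–4.5].

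## 3 Signed barcodes of white noise and their vectorizations

From now on, $n\ge3$ and $f,g$ are independent white noise images. All proofs are in Appendix A.

### 3.1 The Hilbert decomposition signed measure

For $x\in[0,1]^n$, define
$$p(x)=x_1\cdots x_n,\qquad\eta_0=N^{-3/8},\qquad\eta(x)=|p(x)-\tfrac12|+\eta_0,\qquad\rho(x)=N\eta(x)^{8/3-n}.$$
The function $\rho$ is largest on $\Sigma=\{p=1/2\}$, where it equals $\eta_0^{-n}$. It describes where the bars are.

**Theorem 1.** *The measure $\mathbb E|\mu_f|$ has a density that is $\lesssim\rho$ on $[0,1]^n$ and $\gtrsim\rho$ on $\{1/4\le p\le3/4\}$. In particular,*
$$\mathbb E|\mu_f|(\mathbb R^n)\asymp\begin{cases}N&n=3,\\N^{3(n-1)/8}&n\ge4.\end{cases}$$

For $n\ge4$ there are many more bars than pixels, so the bars are far from independent. Their transport cost still has the order one would predict for independent points of intensity $\rho$.

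**Theorem 2.**
$$\mathbb E\|\mu_f-\mu_g\|^{\mathsf{KR}}\asymp\int_{[0,1]^n}\rho^{1-1/n}\asymp\begin{cases}N^{2/3}&n=3,\\N^{3/4}\log N&n=4,\\N^{3(n-2)/8}&n\ge5.\end{cases}$$

By the triangle inequality, when $n\ge5$ the expected distance from $\mu_f/N$ to any deterministic sequence of measures diverges. Also, $\|f-g\|_1\lesssim N$. So for $n\ge5$ the two-parameter stability inequality of [11, Theorem 1] fails even on average, whatever the constant.

### 3.2 Vectorizations

Slicing postpones the loss of consistency by three parameters.

**Theorem 3.**
$$\mathbb E\,SW(\mu_f,\mu_g)\asymp\begin{cases}N^{1/2}&n=3,4,\\N^{3(n-2)/16}&n\ge5.\end{cases}$$

The other two ingredients of [11] are consistent for every $n$.

**Proposition 1.** *For a fixed Gaussian kernel $K$, we have $\mathbb E\|K*\mu_f-K*\mu_g\|_2\le C_K\sqrt N$. Moreover,*
$$\mathbb E\|\mu_{\chi(f)}-\mu_{\chi(g)}\|^{\mathsf{KR}}\lesssim N^{1-1/n},\qquad\mathbb E\,SW(\mu_{\chi(f)},\mu_{\chi(g)})\lesssim\sqrt N.$$

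**Remark.** Forgetting a channel pushes $\mu_f$ forward along a coordinate projection. This increases neither the total variation nor the Kantorovich–Rubinstein distance, and the latter controls both vectorizations [11]. The cases $n\le2$ therefore inherit consistency and the $O(N)$ bound on the number of bars from $n=3$.

## 4 Conclusions

The Hilbert function of white noise concentrates at every point, for every $n$. Passing to the signed measure takes one derivative per parameter, and each derivative amplifies the fluctuations near the percolation threshold. The Kantorovich–Rubinstein norm tolerates four parameters, the sliced Wasserstein distance tolerates seven, and Gaussian convolution tolerates any number.

**Limitations.** (1) We treat independent uniform channels on the triangular lattice. (2) The results are asymptotic, and the divergence per pixel at $n=5$ and $n=8$, respectively, is only of order $N^{1/8}$. (3) We study the exact measure. On a fixed grid of filtration values all these distances are $O(\sqrt N)$, with constants depending on the grid.

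**Future work.** It would be useful to know the thresholds for three-dimensional images, random graphs and function-Rips complexes. For $n=4$, one can ask whether the expectation in Theorem 2, divided by $N^{3/4}\log N$, converges.

## Appendix A. Proofs

For uniform $x$, the variable $p(x)$ has density $(\log(1/p))^{n-1}/(n-1)!$, which is $\asymp1$ on $[1/3,2/3]$. Hence, for each fixed $a\ge0$,
$$\int_{[0,1]^n}\eta^{-a}\asymp\int_{\{1/3\le p\le2/3\}}\eta^{-a}\asymp\begin{cases}1&a<1,\\\log N&a=1,\\\eta_0^{1-a}&a>1.\end{cases}\tag{1}$$
Adding one vertex changes $b$ by $O(1)$, so the Efron–Stein inequality gives
$$\operatorname{Var}b(\omega_x)\lesssim N.\tag{2}$$
We will often use $N\eta^{8/3}\ge1$. All upper bounds below hold for every $L\ge2$.

### A.1 Atoms and annuli

For nonempty $A\subseteq\Lambda$, put
$$D_Ab(\omega)=\sum_{B\subseteq A}(-1)^{|B|}\,b\big((\omega\cup A)\setminus B\big).$$
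This depends only on $\omega\setminus A$, and is $O(1)$ when $|A|\le n$. For a tuple $\mathbf v=(v_1,\dots,v_n)\in\Lambda^n$, let
$$x_{\mathbf v}=(f_1(v_1),\dots,f_n(v_n)).$$
This point is uniform on $[0,1]^n$, even if entries of $\mathbf v$ repeat.

**Lemma 1.** *Almost surely the points $x_{\mathbf v}$ are distinct, and $\mu_f=\sum_{\mathbf v}w_{\mathbf v}\delta_{x_{\mathbf v}}$, where*
$$w_{\mathbf v}=\mathbf 1[A\subseteq\omega_{x_{\mathbf v}}]\,D_Ab(\omega_{x_{\mathbf v}}),\qquad A=\{v_1,\dots,v_n\}.$$

*Proof.* Almost surely each channel is injective. The mass at $x$ is the mixed backward difference of $b(\omega_x)$ with a sufficiently small step. It vanishes unless $x=x_{\mathbf v}$ for some $\mathbf v$, and then equals
$$\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\,b(\omega_x\setminus\{v_j:j\in J\}).$$
If some $v_j\notin\omega_x$, the terms cancel in pairs. Otherwise, group them by $B=\{v_j:j\in J\}$. The signs of the nonempty subsets of a nonempty set sum to $-1$, so the group of $B$ has total sign $(-1)^{|B|}$. ∎

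Call $U=U(v;r,R)$ *admissible* if $v\in\Lambda$, $1\le r\le R/2$ and $R\le L/4$. Its *inside* is $\{|u-v|<r\}$ and its *outside* is $\{|u-v|>R\}$. It *splits* a set if it is disjoint from the set and has points of the set on both sides. For $\omega\subseteq\Lambda$, let $m_U(\omega)$ be the number of components of $\omega\cap U$ that contain a crossing.

**Lemma 2.** *Let $\omega^{\rm in}=\omega\cap\{|u-v|\le R\}$ and $\omega^{\rm out}=\omega\cap\{|u-v|\ge r\}$. Then*
$$b(\omega)=b(\omega^{\rm in})+b(\omega^{\rm out})-b(\omega\cap U)+e,\qquad0\le e\le\max(m_U(\omega)-1,0).$$
*In particular, if $m_U(\omega)\le1$, then:*

*(a) $D_Ab(\omega)=0$ whenever $U$ splits $A$;*

*(b) if $A$ lies in the inside of $U$, changing $\omega$ on the outside does not change $D_Ab(\omega)$.*

*Proof.* Form a bipartite multigraph whose vertices are the components of $\omega^{\rm in}$ and of $\omega^{\rm out}$, and whose edges are the components of $\omega\cap U$. Its components correspond to those of $\omega$. This gives the formula for $i=0$, with $e$ the first Betti number of the multigraph.

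A component of $\omega\cap U$ without a crossing is a whole component of $\omega^{\rm in}$ or of $\omega^{\rm out}$, so it is a pendant edge. All cycles therefore lie among $m_U(\omega)$ edges, none of which is a loop. This bounds $e$.

For $i=1$, use $b_1=b_0-\chi$ and inclusion–exclusion for $\chi$. Claims (a) and (b) follow because $D_A$ annihilates any function that does not depend on some vertex of $A$. ∎

**Lemma 3.** *For percolation on $\Lambda$ with any $p$, and admissible $U=U(v;r,R)$,*
$$\mathbb E_p\,m_U^2\lesssim1,\qquad\mathbb P_p(m_U\ge2)\lesssim(r/R)^{5/4}e^{-cR/\xi(p)}.$$

*Proof.* Declare the vertices not in $\Lambda$ closed. If $m_U=m\ge2$, planar duality gives $m$ distinct closed crossing components, alternating with the open ones. Since $R\le L/4$, the set $U\setminus\Lambda$ is connected or empty. So at least $m-1$ of these closed components lie in $\Lambda$, and $U\cap\Lambda$ contains $m-1$ disjoint crossings of each color.

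Apply this to a color of density at most $1/2$. The BK inequality and (P1) at $p=1/2$ give $m_U$ a uniform exponential tail. By (P2),
$$\mathbb P_p(m_U\ge2)\lesssim e^{-cR/\xi}.\tag{3}$$

Suppose now that $R\le\xi$ and $m_U\ge2$. Let $v^*$ be a boundary vertex of $\Lambda$ nearest to $v$, and let $d=\min(R,\max(r,|v-v^*|))$.

If $d\ge2r$, the annulus $U(v;r,d)$ lies in $\Lambda$ and has four alternating crossings. By (P3), this has probability $\lesssim(r/d)^{5/4}$.

If $12d\le R$, consider the admissible annulus $U(v^*;3d,R/2)$. It lies in $U$, is disjoint from $U(v;r,d)$, and is traversed by every crossing of $U$. So it has two open crossings and one closed crossing, all disjoint, in a half-plane whose boundary contains $v^*$. Independent copies of this event in complementary half-planes produce six crossings of an annulus with radii changed by $O(1)$. By (P3), the event has probability $\lesssim(d/R)^{35/24}\le(d/R)^{5/4}$.

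Multiplying the two bounds gives $(r/R)^{5/4}$. An omitted annulus costs only a constant.

Finally, let $R>\xi$. If $r\ge\xi/8$, use (3). Otherwise apply the previous case to $U(v;r,\xi/4)$ and (3) to the disjoint annulus $U(v;R/2,R)$. Either way the probability is $\lesssim(r/\xi)^{5/4}e^{-cR/\xi}$, which gives the claim after decreasing $c$. ∎

Fix $z\in[0,1]^n$ and put $\ell=\eta(z)^{-4/3}$. If $\eta(x)\ge\eta(z)/2$, then $1/\ell\lesssim1/\xi(p(x))+1/L$. Since $R\le L$, Lemma 3 gives a constant $c_0>0$ such that, for these $x$,
$$\mathbb P_{p(x)}(m_U\ge2)\lesssim(r/R)^{5/4}e^{-8c_0R/\ell}.\tag{4}$$
Put $q(U)=(r/R)^{5/4}e^{-c_0R/\ell}$.

We attach a family $\mathcal F(A)$ of annuli to each set $A\subseteq\Lambda$ with $k\le2n$ points. Let $r_1\le\dots\le r_{k-1}$ be the edge lengths of a minimum spanning tree of $A$, and let $r_0=1$. For $0\le j\le k-2$, the $j$ shortest edges divide $A$ into $k-j$ components. These have diameter less than $2nr_j$ and mutual distance at least $r_{j+1}$.

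Whenever $r_{j+1}\ge10^4nr_j$, choose a point $a$ in each component and include
$$U(a;\,4nr_j,\,r_{j+1}/20)$$
in $\mathcal F(A)$. We say this annulus has *level* $j$. It is admissible, has ratio of radii at least $100$, and splits $A$. Its points are at distance strictly between $r_j$ and $r_{j+1}$ from $A$, so annuli of different levels are disjoint. Annuli of the same level are disjoint too. Define
$$T(A)=\prod_{U\in\mathcal F(A)}q(U).$$

**Lemma 4.** *There is $c_1>0$ such that $T^*(A)=T(A)e^{c_1\operatorname{diam}(A)/\ell}$ satisfies*
$$\sum_{A\ni v,\ |A|\le k}T^*(A)\lesssim\eta(z)^{8/3-k}\qquad(v\in\Lambda,\ 3\le k\le2n).$$

*Proof.* Let $|A|=k\ge2$. An omitted level has $r_{j+1}\asymp r_j$. So $\operatorname{diam}A$ is at most a constant times the largest radius in $\mathcal F(A)$, and is $O(1)$ if that family is empty. For small $c_1$, it follows that
$$T^*(A)\lesssim e^{-cr_{k-1}/\ell}\prod_{j=0}^{k-2}\Big(\frac{r_j}{r_{j+1}}\Big)^{5(k-j)/4}=e^{-cr_{k-1}/\ell}\,\big(r_1\cdots r_{k-2}\,r_{k-1}^2\big)^{-5/4}.$$
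A set containing $v$ is determined by one of boundedly many rooted trees together with its edge vectors. There are $8r$ vectors of length $r$. The sum over $|A|=k$ is therefore at most a constant times
$$\sum_{R\ge1}R^{-3/2}\Big(\sum_{r\le R}r^{-1/4}\Big)^{k-2}e^{-cR/\ell}\lesssim\sum_{R\ge1}R^{3k/4-3}e^{-cR/\ell}.$$
This is $O(1)$ for $k=2$, and $\lesssim\ell^{3k/4-2}=\eta(z)^{8/3-k}$ for $k\ge3$. The singleton contributes $1$. Since $\ell\gtrsim1$, the largest cardinality dominates. ∎

### A.2 Proof of Theorem 1

By Lemma 1, the density at $x$ is $\sum_{\mathbf v}\mathbb E[\,|w_{\mathbf v}|\mid x_{\mathbf v}=x\,]$.

**Upper bound.** Take $z=x$ and condition on $f|_A$. Off $A$, the set $\omega_x$ is a percolation of density $p(x)$. By Lemma 2(a), $w_{\mathbf v}\ne0$ forces $m_U\ge2$ for every $U\in\mathcal F(A)$. These events are independent, so their intersection has probability $\lesssim T(A)$. Each set $A$ comes from at most $n^n$ tuples, and Lemma 4 gives the bound $\rho(x)$.

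**Lower bound.** Let $p=p(x)\in[1/4,3/4]$ and
$$r=\lfloor\min(\xi(p),L/(100n))\rfloor\asymp\eta(x)^{-4/3}.$$
We build two open components that can be joined at any one of $n$ vertices. In this construction, coordinates are in units of $r$.

Choose vertices $v_j\in[14j,14j+1]\times[0,1]$ for $1\le j\le n$. Require a cross at each $v_j$, as in (P4), together with the following paths:

- open horizontal crossings of $[13,14n+2]\times[3,4]$ and $[13,14n+2]\times[-4,-3]$;
- for $0\le j\le n$, a closed horizontal crossing of $[14j+4,14j+11]\times[-1,2]$, and closed vertical crossings of its leftmost and rightmost strips of width $1$;
- closed vertical crossings of $[7,8]\times[-1,8]$ and $[14n+7,14n+8]\times[-1,8]$, and a closed horizontal crossing of $[7,14n+8]\times[7,8]$.

The crosses use disjoint sets of vertices. The region assigned to open paths meets the region assigned to closed paths only in the squares $v_j+[-1,1]^2$, and the listed rectangles avoid these squares. Condition on the squares and exchange the colors in the rest of the closed region. All requirements become increasing. By the Harris inequality, (P1) and (P4), they hold together with probability $\gtrsim r^{-5n/4}$.

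Delete $A=\{v_1,\dots,v_n\}$ from the open set. The upward open arms of the crosses lie in one component, and the downward arms lie in one component. These components are different, because the closed paths and the $v_j$ form a curve that surrounds the upper open crossing and not the lower one.

Start each open arm at its last visit to a neighbor of $v_j$, and close the other four neighbors of $v_j$. This preserves all requirements. It changes boundedly many vertices in fixed positions, so the resulting configurations still have probability $\gtrsim r^{-5n/4}$.

Now each $v_j$ is adjacent to the two components and to no others. Opening any nonempty subset of $A$ thus lowers $b_0$ by exactly one, and $D_Ab_0=(-1)^n$. No simplex contains $A$, so $D_A\chi=0$ and $D_Ab_1=(-1)^n$ as well.

Given $x_{\mathbf v}=x$, the event $A\subseteq\omega_x$ is independent of the above and has probability $p^{n-1}$. There are at least $r^{2n}$ choices of $\mathbf v$, and $\Lambda$ contains $\gtrsim N/r^2$ disjoint translates of the construction. The density is therefore $\gtrsim Nr^{3n/4-2}\asymp\rho(x)$.

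The estimate for the number of bars follows from (1). ∎

### A.3 Second moments and isolated atoms

Let $Q=I_1\times\dots\times I_n\subseteq[0,1]^n$ be a box with sides at most $s\le1$, and let $z\in Q$. Almost surely no atom lies on its boundary. Put
$$\lambda=s^n\rho(z),\qquad Y_{\mathbf v}(f)=w_{\mathbf v}\,\mathbf 1[x_{\mathbf v}\in Q].$$
Call $Q$ *small* if $2ns\le\eta(z)$. In that case $\eta(z)/2\le\eta\le3\eta(z)/2$ on $Q$.

**Lemma 5.** *Let $Q$ be small.*

*(a) Let $\tilde f$ be obtained from $f$ by composing each channel $f_j$ with a measure-preserving bijection of $[0,1]$ that maps $I_j$ onto itself. Then*
$$\sum_{\mathbf v\ne\mathbf v'}\mathbb P\big(Y_{\mathbf v}(f)\ne0,\ Y_{\mathbf v'}(\tilde f)\ne0\big)\lesssim\lambda\Big(\lambda+\frac s{\eta(z)}\Big).$$

*(b) $\operatorname{Var}\mu_f(Q)\lesssim\lambda$.*

*Proof.* Let $A,A'$ be the sets of entries of $\mathbf v,\mathbf v'$, and let $\kappa=\#\{j:v_j\ne v_j'\}$. Then $|A\cup A'|\le n+\kappa$.

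Condition on $f|_{A\cup A'}$. This fixes $x=x_{\mathbf v}(f)$ and $x'=x_{\mathbf v'}(\tilde f)$, which both lie in $Q$ with probability at most $s^{n+\kappa}$. Off $A\cup A'$, the sets $\omega=\omega_x(f)$ and $\omega'=\omega_{x'}(\tilde f)$ are percolations, jointly independent from vertex to vertex. When $x,x'\in Q$, (4) applies to both.

Let $d=\operatorname{dist}(A,A')$. Let $d_-\le d_+$ be the numbers $\max(1,\operatorname{diam}A)$ and $\max(1,\operatorname{diam}A')$ in increasing order.

*Case 1: $d<100d_-$.* Every $U\in\mathcal F(A\cup A')$ splits $A$ or $A'$. Otherwise one of the two sets would be inside $U$ and the other outside. With $j$ the level of $U$, this would give $d_-\le2nr_j$ and $d\ge10^4nr_j$, a contradiction.

If both weights are nonzero, each such $U$ therefore has $m_U(\omega)\ge2$ or $m_U(\omega')\ge2$. The joint probability is $\lesssim s^{n+\kappa}T(A\cup A')$. By Lemma 4, the pairs with a given $\kappa$ contribute
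$$\lesssim s^{n+\kappa}N\eta(z)^{8/3-n-\kappa}=\lambda\,(s/\eta(z))^\kappa.\tag{5}$$

*Case 2: $d\ge100d_-$.* Here $\kappa=n$. By symmetry, assume $\operatorname{diam}A\le\operatorname{diam}A'$, and pick $a\in A$. The ball of radius $d/50$ about $a$ contains $A$ and all annuli of $\mathcal F(A)$.

From each $U=U(a';r,R)\in\mathcal F(A')$, remove the radii between $|a-a'|/2$ and $2|a-a'|$. At most two annuli remain, and they avoid that ball. Discard any whose ratio of radii is less than $2$. The product of the remaining ratios is $\gtrsim R/r$. Since $R\ge100r$, one remaining annulus has outer radius at least $R/8$. By (4), the remaining pieces of $U$ all have two crossing components in $\omega'$ with probability $\lesssim q(U)$.

The joint probability is thus $\lesssim s^{2n}T(A)T(A')$, and these pairs contribute $\lesssim\lambda^2$. Together with (5) for $\kappa\ge1$, this proves (a).

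For (b), take $\tilde f=f$, write $Y=Y_{\mathbf v}$ and $Y'=Y_{\mathbf v'}$, and sum the covariances. If $d<100d_+$, use
$$|\operatorname{Cov}(Y,Y')|\le\mathbb E|YY'|+\mathbb E|Y|\,\mathbb E|Y'|.$$
By (5), the terms $\mathbb E|YY'|$ in Case 1 sum to $O(\lambda)$. All other terms here are $\lesssim s^{2n}T(A)T(A')$. Because $d<100d_+$, they are
$$\lesssim s^{2n}\,T^*(A)\,T^*(A')\,e^{-cd/\ell}.\tag{6}$$

We claim that (6) also bounds $|\operatorname{Cov}(Y,Y')|$ when $d\ge100d_+$. Pick $a\in A$ and $a'\in A'$, and let $W$ be the ball of radius $d/2$ about $a$. Let $f^1$ equal $f$ on $W$ and $g$ elsewhere. Let $f^2$ equal $g$ on $W$ and $f$ elsewhere. These two images are independent white noise, so
$$\operatorname{Cov}(Y,Y')=\mathbb E\big[Y(f)Y'(f)-Y(f^1)Y'(f^2)\big].$$
Suppose the integrand is nonzero. Then one of the two products is nonzero. Since $f^1=f$ near $A$ and $f^2=f$ near $A'$, we have $x,x'\in Q$, every annulus of $\mathcal F(A)$ has two crossing components in $\omega$, and every annulus of $\mathcal F(A')$ has two in $\omega'$.

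By Lemma 2(b), the same also holds for $U(a;d/10,d/4)$ in $\omega$ or for $U(a';d/10,d/4)$ in $\omega'$. All these annuli are disjoint, so (4) proves the claim.

Sum (6) by first choosing a closest pair of points of $A$ and $A'$. By Lemma 4, the total is
$$\lesssim s^{2n}N\ell^2\eta(z)^{2(8/3-n)}=\lambda\,(s/\eta(z))^n\le\lambda.\qquad∎$$

A box that is not small for the whole image is small for a suitable subimage. This extends the variance bound to all boxes.

**Lemma 6.** *For every $Q,s,z$ as above, $\operatorname{Var}\mu_f(Q)\lesssim Ns^n(\eta(z)+s)^{8/3-n}$.*

*Proof.* By Lemma 5(b), we may assume $2ns>\eta(z)\ge L^{-3/4}$, and must prove the bound $Ns^{8/3}$. The mass $\mu_f(Q)$ is a signed sum of $b(\omega_x)$ over the corners $x$ of $Q$. Put $r=\lfloor(2ns)^{-4/3}/8\rfloor$, so that $8r\le L$. If $r=0$, then $s\gtrsim1$ and (2) suffices.

Otherwise, partition $\Lambda$ into $O(N/r^2)$ blocks of diameter less than $r$. Fix a block and a vertex $v$ in it. Let $U=U(v;r,2r)$, and let $\Lambda'\subseteq\Lambda$ be a square of side $8r$ containing all points of $\Lambda$ within distance $2r$ of $v$.

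For the image $f|_{\Lambda'}$, the quantity $\eta_0$ becomes $(8r)^{-3/4}\ge2ns$. So $Q$ is small for that image, with $\lambda\le1$, and
$$\operatorname{Var}\mu_{f|_{\Lambda'}}(Q)\lesssim1.$$

Now resample the block. Applying Lemma 2 to $\omega_x$ and to $\omega_x\cap\Lambda'$ shows that $b(\omega_x)-b(\omega_x\cap\Lambda')$ changes by at most $2m_U(\omega_x)$. By Lemma 3 and the last display, the change in $\mu_f(Q)$ has second moment $O(1)$. The Efron–Stein inequality over the blocks gives a variance $\lesssim N/r^2\asymp Ns^{8/3}$. ∎

Now let $Q$ be a cube of side $s$ and center $y$. For $\sigma\in\{\pm1\}^n$, define $f^\sigma$ as follows: whenever $\sigma_j=-1$, reflect about $y_j$ the values of $f_j$ that lie in $I_j$. Let $G_Q$ be the event that some tuple $\mathbf v$ satisfies
$$Y_{\mathbf v}(f)\ne0,\qquad x_{\mathbf v}(f)\in y+[\tfrac s8,\tfrac{3s}8]^n,\qquad Y_{\mathbf v'}(f^\sigma)=0\ \text{ for all }\mathbf v'\ne\mathbf v\text{ and all }\sigma.$$

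**Lemma 7.** *There is $\varepsilon_0>0$ such that, if $p(z)\in[1/3,2/3]$ and $\lambda\le\varepsilon_0$, then $\mathbb P(G_Q)\gtrsim\lambda$.*

*Proof.* We have
$$(s/\eta(z))^n=\lambda/(N\eta(z)^{8/3})\le\lambda.\tag{7}$$
For small $\varepsilon_0$, the cube is therefore small and lies in $\{1/4\le p\le3/4\}$. The weights are bounded, so Theorem 1 shows that the expected number of tuples satisfying the first two conditions is at least $c\lambda$. By Lemma 5(a) and (7), the expected number of these that violate the third is at most $C\lambda(\lambda+\lambda^{1/n})$. At most one tuple satisfies all three conditions, and the claim follows. ∎

### A.4 Proof of Theorem 2

Write $\nu=\mu_f-\mu_g$.

**Upper bound.** Let $Q_s(z)$ be the dyadic cube of side $s$ containing $z$. Expanding a Lipschitz function as a telescoping sum of its dyadic step approximations gives
$$\|\nu\|^{\mathsf{KR}}\lesssim\int_{[0,1]^n}\ \sum_{s=1/2,\,1/4,\dots}s^{1-n}\,|\nu(Q_s(z))|\,dz.\tag{8}$$
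Fix $z$, and abbreviate $\eta=\eta(z)$ and $\rho=\rho(z)$. If $2ns\le\eta$, Theorem 1 and Lemma 6 give
$$\mathbb E|\nu(Q_s(z))|\lesssim\min\big(s^n\rho,\sqrt{s^n\rho}\big).$$
Since $n\ge3$, the corresponding terms of (8) decay geometrically on both sides of $s=\rho^{-1/n}$. They sum to $O(\rho^{1-1/n})$.

By Lemma 6, the other terms have expectation $\lesssim\sqrt N\,s^{7/3-n}$. They sum to at most a constant times
$$\eta^{1-n}(N\eta^{8/3})^{1/2}\le\eta^{1-n}(N\eta^{8/3})^{1-1/n}=\rho^{1-1/n}.$$

**Lower bound.** Fix a small constant $\varepsilon\le\varepsilon_0$. Tile $[0,1]^n$ by the maximal dyadic cubes $Q$ whose side $s_Q$ satisfies $s_Q^n\sup_Q\rho\le\varepsilon$. For large $N$ each has a parent, and by (7) the function $\rho$ varies by a bounded factor on that parent. Maximality then gives $s_Q^n\rho\asymp1$ on $Q$, so
$$s_Q\asymp\int_Q\rho^{1-1/n}.$$

Call a tile *good* if it meets $\{1/3\le p\le2/3\}$, the event $G_Q$ holds, and $\mu_g$ has no atom in it. By Theorem 1, the last condition has probability at least $1/2$ when $\varepsilon$ is small. By Lemma 7 and independence, each tile meeting $\{1/3\le p\le2/3\}$ is good with probability $\gtrsim1$.

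In a good tile, $\nu$ has exactly one atom. It has nonzero integer weight and lies at distance at least $s_Q/8$ from the boundary. Define $\varphi=\pm\operatorname{dist}(\cdot,\partial Q)$ on each good tile, with the sign of that atom, and $\varphi=0$ elsewhere. This function is $1$-Lipschitz, so
$$\mathbb E\|\nu\|^{\mathsf{KR}}\ge\frac18\,\mathbb E\sum_{Q\text{ good}}s_Q\gtrsim\int_{\{1/3\le p\le2/3\}}\rho^{1-1/n}.$$

Finally, apply (1) with $a=(n-8/3)(1-1/n)$. This exponent is $2/9$ for $n=3$, exactly $1$ for $n=4$, and greater than $1$ for $n\ge5$. In the last case the integral is $\asymp\eta_0^{2-n}=N^{3(n-2)/8}$. ∎

### A.5 Proofs of Theorem 3 and Proposition 1

We keep the notation $\nu=\mu_f-\mu_g$. Let $\varphi$ be a smooth function on $[0,1]^n$ with values in a Hilbert space. Integration by parts in each coordinate gives
$$\int\varphi\,d\mu_f=\sum_{J\subseteq\{1,\dots,n\}}(-1)^{|J|}\int_{[0,1]^J}\partial_J\varphi(y_J,1)\;b(\omega_{(y_J,1)})\,dy_J,$$
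where $\partial_J=\prod_{j\in J}\partial_j$ and the coordinates not in $J$ are set to $1$. By (2) and Minkowski's inequality,
$$\mathbb E\Big\|\int\varphi\,d\nu\Big\|^2\lesssim N\max_J\sup_{[0,1]^n}\|\partial_J\varphi\|^2.\tag{9}$$

**Upper bound in Theorem 3.** The function $t\mapsto\nu(E_{\theta,t})$ is supported in an interval of length at most $\sqrt n$. Cauchy–Schwarz, Plancherel's theorem in $t$, and polar coordinates give
$$SW(\mu_f,\mu_g)^2\lesssim\int_{\mathbb R^n}|\hat\nu(\zeta)|^2\,|\zeta|^{-n-1}\,d\zeta.$$
For $|\zeta|\le1$, apply (9) to $\varphi(x)=e^{-\mathrm i\zeta\cdot x}-1$. This gives $\mathbb E|\hat\nu(\zeta)|^2\lesssim N|\zeta|^2$, so these frequencies contribute $O(N)$.

For the other frequencies, Plancherel's theorem in $\mathbb R^n$ gives
$$\int_{\mathbb R^n}\nu(x+[0,s]^n)^2\,dx\gtrsim s^{2n}\int_{|\zeta|\le1/s}|\hat\nu(\zeta)|^2\,d\zeta.$$
Multiplying by $s^{-n}$ and integrating over $s\in(0,1)$, we obtain
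$$\mathbb E\,SW(\mu_f,\mu_g)^2\lesssim N+\int_0^1s^{-n}\int_{\mathbb R^n}\operatorname{Var}\mu_f(x+[0,s]^n)\,dx\,ds.\tag{10}$$
Apply Lemma 6 to the intersection of each cube with $[0,1]^n$. If $x\notin[0,1]^n$ and the intersection is nonempty, we can choose $z$ with $p(z)=0$, so these cubes contribute $O(N)$. Otherwise take $z=x$. The right side of (10) is then
$$\lesssim N+N\int_{[0,1]^n}\int_0^1(\eta(x)+s)^{8/3-n}\,ds\,dx.$$
The inner integral is bounded for $n=3$, and is $\lesssim\eta(x)^{11/3-n}$ for $n\ge4$. By (1), the total is $O(N)$ for $n\le4$ and $O(\eta_0^{2-n})$ for $n\ge5$. Taking square roots gives the upper bound.

**The lower bound $N^{1/2}$.** Suppose $i=0$. Let $V$ be the set of interior vertices $v\in\Lambda\cap3\mathbb Z^2$ such that $f(v)\in[0,\frac12)^n$ and all six neighbors of $v$ have values in $(\frac12,1]^n$. Its size is binomial with mean $\asymp N$.

Condition on $V$, on the values of $f$ off $V$, and on $g$. Each $v\in V$ appears before all of its neighbors. Hence $\nu$ is a fixed measure plus $\sum_{v\in V}\delta_{f(v)}$, where the points are independent and uniform in $[0,\frac12)^n$. For a set of $(\theta,t)$ of measure $\gtrsim1$, the variable $\nu(E_{\theta,t})$ is a shifted binomial with parameter in $[1/4,3/4]$. Its expected absolute value is then $\gtrsim\sqrt{|V|}$, which gives the bound.

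For $i=1$, exchange the two ranges of values. Each $v\in V$ then fills a hole, and the same argument applies with $-\delta_{f(v)}$.

**The lower bound $N^{3(n-2)/16}$.** We write the mass of a half-space as a polynomial of degree at most $n$ in independent signs.

Let $M=\lceil\varepsilon_0^{-1/n}/\eta_0\rceil$ and $s=1/M$. Divide $[0,1]$ into $M$ equal intervals and $[0,1]^n$ into the corresponding cubes. Let $\mathcal Q$ be the set of cubes meeting $\Sigma$. Then $|\mathcal Q|\asymp M^{n-1}$, and Lemma 7 gives $\mathbb P(G_Q)\gtrsim1$ for $Q\in\mathcal Q$.

Take independent uniform signs $\sigma_{j,k}$, for $j\le n$ and $k\le M$, independent of $f$ and $g$. Whenever $\sigma_{j,k}=-1$, reflect the values of $f_j$ in the $k$th interval about its midpoint. The resulting image $F$ is again white noise, independent of $g$.

For $x$ in the interior of the cube $Q$ with indices $(k_1,\dots,k_n)$, the only signs that affect $\omega_x(F)$ are $\sigma_{1,k_1},\dots,\sigma_{n,k_n}$. The same holds for $\mu_F|_Q$. Given $f$ and $g$, the variable
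$$X=(\mu_F-\mu_g)(E_{\theta,t})$$
is therefore a multilinear polynomial of degree at most $n$ in the signs. Only $Q$ contributes to the monomial $\prod_j\sigma_{j,k_j}$. Its coefficient is $2^{-n}\nu_Q(E_{\theta,t})$, where
$$\nu_Q=\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\;\mu_{f^\sigma}|_Q.$$

A polynomial of degree at most $n$ in independent uniform signs satisfies $\|X\|_2\le e^n\|X\|_1$ [13, Theorem 9.22]. Let $Z(\theta,t)$ count the cubes $Q\in\mathcal Q$ that meet $\partial E_{\theta,t}$ and have $\nu_Q(E_{\theta,t})\ne0$. Since $\nu_Q$ takes integer values,
$$\mathbb E|\nu(E_{\theta,t})|\gtrsim\mathbb E\sqrt{Z(\theta,t)}.\tag{11}$$

Fix a compact set $\Theta\subseteq S^{n-1}$ of positive measure on which
$$\theta_1>0>\theta_2\qquad\text{and}\qquad|\theta_j|>10|\theta_{j+1}|>0\ \text{ for all }j<n.$$
We need two estimates for $\theta\in\Theta$.

First, $Z(\theta,t)\lesssim M^{n-2}$. Suppose two cubes meet both $\Sigma$ and $\partial E_{\theta,t}$, and their centers $y,y'$ agree in coordinates $3,\dots,n$. All coordinates of $y$ and $y'$ are at least $1/4$. With $\Delta=y-y'$, we get
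$$|y_2\Delta_1+y_1'\Delta_2|=|y_1y_2-y_1'y_2'|\lesssim s,\qquad|\theta_1\Delta_1+\theta_2\Delta_2|\lesssim s.$$
The determinant of this system is bounded away from zero, because $\theta_1>0>\theta_2$. So $|\Delta|\lesssim s$, and each choice of $k_3,\dots,k_n$ accounts for $O(1)$ cubes.

Second, $\int\mathbb EZ(\theta,t)\,dt\gtrsim M^{n-2}$. On $G_Q$, the measure $\nu_Q$ is nonzero and is supported on the $2^n$ points $y+(\sigma_ju_j)_j$, for some $u\in[s/8,3s/8]^n$. If two sign vectors first differ at $j$, the projections of their points on $\theta$ differ by at least
$$2|\theta_j|\Big(\frac s8-\frac19\cdot\frac{3s}8\Big)\gtrsim s.$$
Thus $\nu_Q(E_{\theta,t})\ne0$ for $t$ in an interval of length $cs$ starting at the smallest projection of an atom. The atoms are at distance at least $s/8$ from $\partial Q$, so for $c\le1/8$ these hyperplanes meet $Q$. Summing over $\mathcal Q$ proves the estimate.

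By the first estimate, $\sqrt Z\gtrsim M^{-(n-2)/2}Z$. Integrating (11) over $\Theta\times\mathbb R$ and using the second estimate gives
$$\mathbb E\,SW(\mu_f,\mu_g)\gtrsim M^{(n-2)/2}\asymp N^{3(n-2)/16}.$$
This completes the proof of Theorem 3. ∎

**Proof of Proposition 1.** For the convolution, apply (9) to $\varphi(y)=K(\cdot-y)\in L^2(\mathbb R^n)$.

For the Euler measure, each point $f(\tau)$ has bounded density and is independent of all but boundedly many of the others. Hence both $\mathbb E|\mu_{\chi(f)}|(Q)$ and $\operatorname{Var}\mu_{\chi(f)}(Q)$ are $\lesssim N\operatorname{vol}(Q)$. Inequalities (2), (8), (9) and (10) hold for $\chi$ with the same proofs. Substituting these moment bounds in (8) gives $N^{1-1/n}$, and substituting them in (10) gives $\sqrt N$. ∎
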